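# Sharp Stability of State-Constrained Elliptic Optimal Controls under Perturbations of the Diffusion Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solutions of elliptic optimal control problems with pointwise state constraints depend on a symmetric, uniformly elliptic diffusion matrix which is only bounded and measurable. A perturbation of size $\varepsilon$ in $L^\infty$ moves the feasible set, and general perturbation theory gives the modulus of continuity $\varepsilon^{1/2}$. For distributed control on two- and three-dimensional Lipschitz domains, with constant bounds $y_a<0<y_b$, we prove that the dependence is Lipschitz. This holds for linear–quadratic problems and, locally under a coercivity condition, for a Ginzburg–Landau equation. Nothing is assumed about the active set. For linear–quadratic problems with variable bounds on either side of zero and bounded away from it, the modulus at a Lipschitz optimal state is $\varepsilon^{2/3}$. For linear–quadratic Neumann boundary control in any dimension $N\ge2$, with bounded data and constant bounds which are strict sub- and supersolutions, it is $\varepsilon|\log\varepsilon|^{1/2}$. The last two moduli are shown to be sharp.

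**Keywords.** Optimal control, state constraints, measurable coefficients, Lipschitz stability

**Mathematics Subject Classification (2020).** 49K20, 49K40, 35J25, 90C31

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with boundary $\Gamma$. We are concerned with the problem

$$\text{Minimize}\quad \frac12\|y-y_d\|_{L^2}^2+\frac\gamma2\|u-u_d\|_{L^2}^2. \tag{1}$$

The state $y$ is determined either by a distributed control,

$$-\operatorname{div}(A\nabla y)+a_0y=u+f\ \text{ on }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{2a}$$

or by a boundary control,

$$-\operatorname{div}(A\nabla y)+a_0y=f\ \text{ on }\Omega,\qquad \partial y/\partial n_A+\beta y=u\ \text{ on }\Gamma, \tag{2b}$$

and it has to obey

$$y_a\le y\le y_b\quad\text{on }\Omega. \tag{3}$$

The matrix $A$ describes the material. It is often discontinuous and known only approximately. We ask how much the optimal control changes when $A$ is replaced by $A'$, in terms of $\varepsilon=\|A-A'\|_{L^\infty}$.

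Optimality conditions for state-constrained problems involve a measure as Lagrange multiplier, see Casas [5] and, for discontinuous coefficients, Alibert and Raymond [1]. Lipschitz stability is well understood under control constraints, see for instance [15, 17]. Under state constraints it was proved by Griesse [13], whose work is our starting point. He perturbs the objective and the right hand side, and for a semilinear equation also the lower order coefficients and a scalar diffusion constant. His argument takes place in the fixed space $H^2(\Omega)\cap H_0^1(\Omega)$. It absorbs the perturbation of the state equation into the control, so that the feasible set does not move.

This is not possible here. The perturbation $\operatorname{div}((A'-A)\nabla y)$ is in general not a function, and even the domain of the differential operator depends on $A$. Hinze and Meyer [14] prove the convergence of local solutions for a general class of perturbations. The abstract estimate for moving feasible sets, under quadratic growth and a constraint qualification, is of order $\varepsilon^{1/2}$, see [3, Section 4.4]. We are not aware of a better result for $L^\infty$ perturbations of $A$, even near the Laplacian.

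We find three different moduli.

1. For distributed control with $N\in\{2,3\}$, data in $L^2(\Omega)$ and constant bounds $y_a<0<y_b$, the solution is Lipschitz in $A$ (Theorem 2.3). This is our main result. In this situation, the optimal value has a Lipschitz continuous derivative with respect to $A\in L^\infty$ (Corollary 2.9). Moreover, the scalar diffusion constant in [13, Theorem 3.10] can be replaced by a measurable matrix field (Theorem 3.2).
2. For distributed control with arbitrary bounds $y_a\le-\kappa<0<\kappa\le y_b$, the modulus is $\varepsilon^{2/3}$ whenever the unperturbed optimal state is Lipschitz (Theorem 2.4). For *every* such pair of bounds one of which is smooth and not constant, this exponent is attained for suitable smooth data (Proposition 2.8).
3. For boundary control with $N\ge2$, bounded data and constant bounds which are strict sub- and supersolutions (Assumption 4.1), the modulus is $\varepsilon|\log\varepsilon|^{1/2}$ (Theorem 4.3). The logarithm cannot be removed (Proposition 4.4). The estimate includes the adjoint state on all of $\Omega$, for which no stability result was available in [13, Section 4].

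The three results have a common source. If $\lambda,\lambda'$ are the adjoint states, the usual monotonicity argument leaves the term

$$\varepsilon\int_\Omega|\nabla y|\,|\nabla(\lambda-\lambda')|. \tag{4}$$

Since the adjoint equations contain the multipliers, $\nabla(\lambda-\lambda')$ is controlled by $\lambda-\lambda'$ only away from the active sets. In the first case above, however, $\nabla y$ vanishes on the active set, and Harnack's inequality shows that it does so at the rate needed to compensate. In the other two cases the compensation is absent or incomplete.

Section 2 treats linear–quadratic distributed control, Section 3 the semilinear problem, and Section 4 boundary control.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. The space $C_0(\Omega)$ consists of the continuous functions on $\overline\Omega$ vanishing on $\Gamma$. Its dual is $\mathcal M(\Omega)$, with pairing $\langle\cdot,\cdot\rangle$. For a fixed $R>1$, let $\mathcal A_R$ be the set of measurable symmetric matrix fields with
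$$R^{-1}|\xi|^2\le\xi^\top A(x)\xi\le R|\xi|^2\quad\text{for all }\xi\in\mathbb R^N\text{ and almost all }x\in\Omega .$$
Primes always refer to a second set of data and its solution.

## 2. Linear–quadratic distributed control

We denote by $\mathrm P(p)$ the problem (1), (2a), (3) with $u\in L^2(\Omega)$ and parameter $p=(A,a_0,f,y_d,u_d,\gamma)$. Parameters are measured in the norm
$$\|p\|=\|A\|_\infty+\|a_0\|_\infty+\|f\|_2+\|y_d\|_2+\|u_d\|_2+|\gamma|.$$

*Assumption 2.1.* The dimension is $N\in\{2,3\}$. The bounds are functions with values in $\mathbb R\cup\{\pm\infty\}$, and $y_a\le-\kappa$, $y_b\ge\kappa$ for some $\kappa>0$. The parameter belongs to the set $\Pi_R$ defined by
$$A\in\mathcal A_R,\qquad 0\le a_0\le R,\qquad \|f\|_2,\ \|y_d\|_2,\ \|u_d\|_2\le R,\qquad R^{-1}\le\gamma\le R.$$

Unless stated otherwise, constants in this section depend only on $\Omega$, $\kappa$ and $R$. We put
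$$K=\{y\in C_0(\Omega):y_a\le y\le y_b\},\qquad N_K(y)=\{\mu\in\mathcal M(\Omega):\langle\mu,z-y\rangle\le0\ \ \forall z\in K\}.$$

We need a state space which does not depend on $A$. For $g\in L^2(\Omega)$ and $F\in L^2(\Omega)^N$, define $S_Ag$ and $Z_AF$ in $H_0^1(\Omega)$ by
$$\int_\Omega A\nabla S_Ag\cdot\nabla\varphi=(g,\varphi),\qquad \int_\Omega A\nabla Z_AF\cdot\nabla\varphi=\int_\Omega F\cdot\nabla\varphi\qquad\forall\varphi\in H_0^1(\Omega).$$
For $\omega\in(N-2,2)$, consider the Morrey norm and the space
$$[F]^2=\sup_{x,\,r>0}r^{-\omega}\int_{\Omega\cap B_r(x)}|F|^2,\qquad X=\{z\in H_0^1(\Omega):\|z\|_X:=[\nabla z]<\infty\}.$$
By Morrey's Dirichlet growth theorem, $X$ embeds into $H_0^1(\Omega)\cap C^{0,\alpha}(\overline\Omega)$ with $\alpha=(\omega-N+2)/2$.

**Proposition 2.2** (Morrey Regularity). *There are $\omega\in(N-2,2)$ and $C$, depending only on $\Omega$ and $R$, such that for all $A\in\mathcal A_R$,*
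$$\|S_Ag\|_X\le C\|g\|_2,\qquad \|Z_AF\|_X\le C[F]. \tag{5}$$

This is a known form of De Giorgi's theorem, see [12]. We recall why the constants are uniform. Let $z=S_Ag+Z_AF$ and $e(r)=\int_{\Omega\cap B_r(x)}|\nabla z|^2$. Comparison with the solution of the homogeneous equation on $\Omega\cap B_s(x)$, together with [10, Theorems 8.22 and 8.27], gives
$$e(r)\le C(r/s)^{\omega_0}e(s)+Cs^\omega([F]^2+\|g\|_2^2)\qquad(r\le s\le s_0),$$
where $\omega_0>N-2$ and $s_0$ depend only on $\Omega$ and $R$. For $\omega<\min\{\omega_0,2\}$, the iteration lemma [9, Chapter III, Lemma 2.1] yields (5).

We fix this $\omega$. Let $E=A'-A$. For $y=S_Ag$ and $y'=S_{A'}g'$ one has
$$y-y'=S_A(g-g')+Z_A(E\nabla y'). \tag{6}$$
Likewise $(Z_A-Z_{A'})F=Z_A(E\nabla Z_{A'}F)$. Hence
$$\|(S_A-S_{A'})g\|_X\le C\|E\|_\infty\|g\|_2,\qquad\|(Z_A-Z_{A'})F\|_X\le C\|E\|_\infty[F]. \tag{7}$$

The control $u=-f$ is feasible, so the strictly convex problem $\mathrm P(p)$ has a unique solution $(y,u)$. It is bounded in $X\times L^2(\Omega)$ uniformly on $\Pi_R$. Its adjoint state is $\lambda=\gamma(u-u_d)$.

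**Theorem 2.3** (Lipschitz Stability). *Let Assumption 2.1 hold and let the bounds be constant, possibly infinite. There is $L=L(\Omega,\kappa,R)$ such that the solutions for any $p,p'\in\Pi_R$ satisfy*
$$\|y-y'\|_X+\|u-u'\|_2+\|\lambda-\lambda'\|_2\le L\,\|p-p'\|. \tag{8}$$

**Theorem 2.4** (Variable Bounds). *Let Assumption 2.1 hold, and suppose that the optimal state of $\mathrm P(p)$ satisfies $\nabla y\in L^\infty(\Omega)^N$. Then for all $p'\in\Pi_R$, the left hand side of (8) is at most $L\|p-p'\|^{2/3}$, where $L$ depends in addition on $\|\nabla y\|_\infty$.*

We prepare the proofs in three steps. The first concerns equations with measure data, understood by transposition as in Stampacchia [18]. The operator $S_A:L^2(\Omega)\to C_0(\Omega)$ is compact. Its adjoint $S_A^*:\mathcal M(\Omega)\to L^2(\Omega)$ agrees with $S_A$ on $L^2(\Omega)$.

**Lemma 2.5** (Measure Data). *Let $\nu\in\mathcal M(\Omega)$ and $\lambda=S_A^*\nu$. Then $\lambda\in W_0^{1,s}(\Omega)$ for some $s>1$, and whenever $[F]<\infty$,*
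$$\int_\Omega|F||\nabla\lambda|\le C[F]\,\|\nu\|_{\mathcal M},\qquad \int_\Omega F\cdot\nabla\lambda=\langle\nu,Z_AF\rangle. \tag{9}$$

*Proof.* Let $\nu_n$ be the mollification of $\nu$ with radius $1/n$, restricted to $\Omega$. Then $\|\nu_n\|_1\le\|\nu\|_{\mathcal M}$ and $\nu_n\to\nu$ weakly-$*$. By compactness, $\lambda_n=S_A\nu_n\to\lambda$ in $L^2(\Omega)$. Moreover,
$$\int_\Omega F\cdot\nabla\lambda_n=(\nu_n,Z_AF).$$
Since $\omega<N$, we have $[F]\le C\|F\|_t$ for some finite $t$. By (5), the sequence $\lambda_n$ is therefore bounded in $W_0^{1,s}(\Omega)$ with $s=t/(t-1)$. Passing to the limit proves the identity in (9) for bounded $F$.

For general $F$, apply this identity to $\min\{|F|,n\}\nabla\lambda/|\nabla\lambda|$, taken to be zero where $\nabla\lambda=0$. Monotone convergence gives the inequality. Finally, put $F_n=F1_{\{|F|\le n\}}$. The functions $Z_AF_n$ are bounded in $X$ and tend to $Z_AF$ in $H_0^1(\Omega)$, hence uniformly. The identity for $F$ follows by dominated convergence. $\square$

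The second step is the only one which uses the constraint pointwise. For constant bounds and $y\in K$, let
$$\mathcal C(y)=\{x\in\Omega:y(x)\in\{y_a,y_b\}\},\qquad d_y=\min\{1,\operatorname{dist}(\cdot,\mathcal C(y))\},$$
with $d_y=1$ if $\mathcal C(y)$ is empty. The next lemma is an integral substitute for Glaeser's inequality $|\nabla w|^2\le Cw$ for nonnegative functions with bounded Hessian [11]. The use of Harnack's inequality at a contact point comes from the theory of the obstacle problem, see [2] for measurable coefficients.

**Lemma 2.6** (Decay of the Gradient at the Active Set). *Let the bounds be constant, and let $y=S_Ag\in K$ with $\|g\|_2\le M$. Then $|\nabla y|=d_yH_y$ almost everywhere, with a function $H_y\ge0$ satisfying $\|H_y\|_2\le C(M)$.*

*Proof.* We may assume that $\mathcal C=\mathcal C(y)$ is nonempty. Since $\nabla y=0$ almost everywhere on $\mathcal C$, we only have to estimate $|\nabla y|/d_y$ outside $\mathcal C$. We have $|y|\ge\kappa$ on $\mathcal C$, so the Hölder bound gives $\operatorname{dist}(\mathcal C,\Gamma)\ge d_0$ for some $d_0=d_0(M)\in(0,1]$.

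Put $q=7/4$, so that $N/2<q<2$. Extend $g$ by zero and define
$$G(x)=\sup_{r>0}\Big(r^{-N}\int_{B_r(x)}|g|^q\Big)^{1/q}.$$
The Hardy–Littlewood maximal theorem in $L^{2/q}$ yields $\|G\|_2\le C\|g\|_2$.

Let $0<d=d_y(x)<d_0/8$, and let $x_0\in\mathcal C$ be a point nearest to $x$. Put $w=y_b-y$ if $y(x_0)=y_b$, and $w=y-y_a$ otherwise. Then $w\ge0$ and $w(x_0)=0$. Because the bounds are constant, $\operatorname{div}(A\nabla w)=\pm g$. Harnack's inequality [10, Theorems 8.17 and 8.18] on $B_{8d}(x_0)\subset\Omega\cap B_{9d}(x)$ gives
$$\sup_{B_d(x)}w\le\sup_{B_{2d}(x_0)}w\le Cd^{2-N/q}\|g\|_{L^q(B_{8d}(x_0))}\le Cd^2G(x).$$
By Caccioppoli's inequality,
$$\int_{B_{d/2}(x)}|\nabla y|^2\le C\int_{B_d(x)}\big(d^{-2}w^2+|g|w\big)\le Cd^{N+2}G(x)^2. \tag{10}$$

Let $U=\{0<d_y<d_0/16\}$. If $z\in U$ and $|x-z|<d_y(z)/3$, then $\frac23d_y(z)<d_y(x)<\frac43d_y(z)$, and so $z\in B_{d_y(x)/2}(x)$. Fubini's theorem and (10) therefore give
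$$\int_U\frac{|\nabla y|^2}{d_y^2}=C\int_U\int_{B_{d_y(z)/3}(z)}\frac{|\nabla y(z)|^2}{d_y(z)^{N+2}}\,dx\,dz\le C\int_\Omega G^2\le CM^2 .$$
On $\{d_y\ge d_0/16\}$, the energy estimate suffices. $\square$

The third step compares two optimality systems. We call $(y,\lambda)$ a *critical pair* for $(A,g,k)\in\mathcal A_R\times L^2(\Omega)^2$ if
$$y=S_Ag\in K,\qquad\lambda=S_A^*(k-\mu)\quad\text{for some }\mu\in N_K(y). \tag{11}$$
Since $0$ is an interior point of $K$, the chain rule for subdifferentials [7, Chapter I, Proposition 5.7] shows that the second condition is equivalent to
$$(\lambda-S_Ak,\tilde g-g)\ge0\quad\text{for all }\tilde g\in L^2(\Omega)\text{ with }S_A\tilde g\in K. \tag{12}$$
The set $K$ contains the ball of radius $\kappa$, and thus
$$\kappa\|\mu\|_{\mathcal M}\le\langle\mu,y\rangle=(k,y)-(\lambda,g). \tag{13}$$

**Proposition 2.7** (Comparison of Critical Pairs). *Let $(y,\lambda)$ and $(y',\lambda')$ be critical pairs for $(A,g,k)$ and $(A',g',k')$. Suppose that $g,k,\lambda,g',k',\lambda'$ have $L^2$ norm at most $M$. Put*
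$$h=y-y',\quad v=\lambda-\lambda',\quad\varepsilon=\|A-A'\|_\infty,\quad\sigma=\varepsilon+\|g-g'\|_2+\|k-k'\|_2+\|v\|_2.$$
*Then, with $C=C(M)$, we have $\|h\|_X\le C\sigma$ and:*

(a) $\displaystyle (g-g',v)-(k-k',h)\le\varepsilon\int_\Omega|\nabla y||\nabla v|+C\varepsilon\sigma$.

(b) *If the bounds are constant, then* $\displaystyle\int_\Omega|\nabla y||\nabla v|\le C\sigma$.

(c) *For all bounds as in Assumption 2.1,* $\displaystyle\int_\Omega|\nabla v|\le C\sigma^{1/2}$.

*Proof.* The bound on $h$ follows from (5) and (6). By (13), the measures $\nu=k-\mu$ and $\nu'=k'-\mu'$ have norm at most $C$. Hence Lemma 2.5 gives
$$\int_\Omega|\nabla h|\big(|\nabla\lambda|+|\nabla\lambda'|\big)\le C\sigma. \tag{14}$$

(a) We apply $\nu$ to (6) and use (9) and $\langle\mu,h\rangle\ge0$. This yields
$$(g-g',\lambda)-(k,h)\le-\int_\Omega E\nabla y'\cdot\nabla\lambda. \tag{15}$$
Of the primed quantities, only the relation $y'=S_{A'}g'\in K$ was used. Exchanging the two pairs and adding, we get
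$$(g-g',v)-(k-k',h)\le\int_\Omega\big(E\nabla y\cdot\nabla\lambda'-E\nabla y'\cdot\nabla\lambda\big)=\int_\Omega\big(E\nabla h\cdot\nabla\lambda-E\nabla y\cdot\nabla v\big).$$
Now (a) follows from (14).

(b) Put $\rho=\min\{d_y,d_{y'}\}$. We claim that
$$\|\rho\nabla v\|_2\le C\sigma. \tag{16}$$
The measures $\mu$ and $\mu'$ are supported in $\mathcal C(y)$ and $\mathcal C(y')$, respectively. Let $\rho_\tau=(\rho-\tau)_+$ with $\tau>0$, and let $\mu_n,\mu_n'$ be the mollifications with radius $1/n<\tau$. They vanish where $\rho_\tau>0$. Put
$$\lambda_n=S_A(k-\mu_n),\qquad\lambda_n'=S_{A'}(k'-\mu_n'),\qquad v_n=\lambda_n-\lambda_n'.$$
Testing the equation for $\lambda_n'$ with $\rho_\tau^2\lambda_n'$ and using $|\nabla\rho_\tau|\le1$, we find $\|\rho_\tau\nabla\lambda_n'\|_2\le C$. For $\varphi=\rho_\tau^2v_n$ we have
$$\int_\Omega A\nabla v_n\cdot\nabla\varphi=(k-k',\varphi)+\int_\Omega E\nabla\lambda_n'\cdot\nabla\varphi .$$
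Young's inequality gives $\|\rho_\tau\nabla v_n\|_2\le C(\|v_n\|_2+\|k-k'\|_2+\varepsilon)$. Since $v_n\to v$ in $L^2(\Omega)$, we obtain (16) by letting $n\to\infty$ and then $\tau\to0$.

Where $d_y\le d_{y'}$, Lemma 2.6 gives $|\nabla y|=\rho H_y$. Elsewhere, $|\nabla y|\le|\nabla y'|+|\nabla h|=\rho H_{y'}+|\nabla h|$. Consequently, by (14) and (16),
$$\int_\Omega|\nabla y||\nabla v|\le\|H_y+H_{y'}\|_2\|\rho\nabla v\|_2+\int_\Omega|\nabla h||\nabla v|\le C\sigma .$$

(c) We may assume $\sigma>0$. Let $\|F\|_\infty\le1$ and $r>0$, and let $\zeta\in H_0^1(\Omega)$ solve
$$r^2\int_\Omega A\nabla\zeta\cdot\nabla\varphi+(\zeta,\varphi)=\int_\Omega F\cdot\nabla\varphi\qquad\forall\varphi\in H_0^1(\Omega).$$
Then $Z_AF=r^2\zeta+S_A\zeta$, and in particular $\zeta\in C_0(\Omega)$.

For $x_0\in\Omega$, test with $\vartheta\zeta$, where $\vartheta=\exp(-\theta|x-x_0|/r)$. If $\theta=\theta(R)>0$ is small, Young's inequality gives
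$$\int_\Omega\vartheta\zeta^2\le Cr^{-2}\int_\Omega\vartheta\le Cr^{N-2}.$$
The local maximum estimate up to the boundary [10, Theorem 8.25], at scale $r$, now yields
$$|\zeta(x_0)|\le C\Big(r^{-N}\int_{\Omega\cap B_{2r}(x_0)}\zeta^2\Big)^{1/2}+\frac Cr\le\frac Cr .$$
By (7), we have $\|S_A^*(\nu-\nu')-v\|_2\le C\varepsilon$. Using (7) and (9), we conclude that
$$\int_\Omega F\cdot\nabla v\le\langle\nu-\nu',Z_AF\rangle+C\varepsilon=r^2\langle\nu-\nu',\zeta\rangle+(S_A^*(\nu-\nu'),\zeta)+C\varepsilon\le C\Big(r+\frac\sigma r+\varepsilon\Big).$$
Since $\varepsilon\le\sigma\le C$, the choice $r=\sigma^{1/2}$ proves (c). $\square$

*Proof of Theorems 2.3 and 2.4.* We take $g=u+f-a_0y$ as the optimization variable, so that $y=S_Ag$ and $u=g-f+a_0S_Ag$. The necessary and sufficient optimality condition is then (12), with
$$\lambda=\gamma(u-u_d),\qquad k=y_d-y-a_0\lambda .$$
Thus both solutions are critical pairs, with a uniform bound $M$.

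Put $\eta=\|p-p'\|$ and $\delta=\|u-u'\|_2$. The energy estimate gives $\|h\|_{H^1}\le C(\delta+\eta)$. Up to terms of $L^2$ norm at most $C\eta$, the differences $v$, $g-g'$ and $k-k'$ are equal to
$$\gamma(u-u'),\qquad u-u'-a_0h,\qquad -h-a_0v,$$
respectively. In particular, $\sigma\le C(\delta+\eta)$. We insert these expressions into Proposition 2.7(a). The terms with $a_0$ cancel, and we obtain
$$\gamma\delta^2+\|h\|_2^2\le C\eta(\delta+\eta)+\eta\int_\Omega|\nabla y||\nabla v|.$$
For constant bounds, part (b) gives $\delta^2\le C\eta(\delta+\eta)$, that is, $\delta\le C\eta$. If $\nabla y$ is bounded, part (c) gives $\delta^2\le C\eta(\delta+\eta)^{1/2}$, and hence $\delta\le C\eta^{2/3}$. Here we have used that $\delta$ and $\eta$ are bounded on $\Pi_R$. In both cases, $\|h\|_X+\|v\|_2\le C(\delta+\eta)$ completes the proof. $\square$

The loss in Theorem 2.4 occurs for every smooth bound which is not constant.

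**Proposition 2.8** (Sharpness of the Exponent $2/3$). *Let the bounds be as in Assumption 2.1, and suppose that one of them is $C^\infty$ and not constant on a ball $B\subset\Omega$. Let $A=\mathrm{Id}$, $a_0=f=u_d=0$ and $\gamma=1$. There is $y_d\in C_c^\infty(\Omega)$ for which the optimal state is smooth, and there are smooth matrices $A_r\ne\mathrm{Id}$, tending uniformly to $\mathrm{Id}$ as $r\to0$, whose optimal controls satisfy*
$$\|u_r-u\|_2\ge c\,\|A_r-\mathrm{Id}\|_\infty^{2/3}\quad\text{with some }c>0 .$$

*Proof.* By symmetry we may consider $y_b$. Choose balls $B_1\Subset B_0\Subset B$ and a unit vector $e$ with $e\cdot\nabla y_b\ne0$ on $B_1$. Take

- $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ on $B_0$,
- $\mu\in C_c^\infty(B_0)$ with $\mu\ge0$ and $\mu=1$ on $B_1$,
- $\zeta\in C_c^\infty(B_1)$, not identically zero.

Put $y=\chi y_b$, $u=\lambda=-\Delta y$ and $y_d=y-\Delta u+\mu$. Then $y\in K$ and $\mu\in N_K(y)$. Thus (11) holds with $g=u$ and $k=y_d-y$, and $(y,u)$ is optimal.

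For $r\in(0,1)$ and small $\theta>0$, define
$$A_r=\big(1+\theta r^3\zeta\sin(e\cdot x/r)\big)\mathrm{Id},\qquad u_r=-\operatorname{div}(A_r\nabla y),\qquad\mu_r=y_d-y+\operatorname{div}(A_r\nabla u_r).$$
We have $\|A_r-\mathrm{Id}\|_{C^3}\le C\theta$. Hence $|\mu_r-\mu|\le C\theta$, and $\mu_r=\mu$ outside $B_1$. For a fixed small $\theta$ it follows that $\mu_r\ge0$, so $\mu_r\in N_K(y)$. Therefore $(y,u_r)$ is optimal for $A_r$. Finally,
$$u_r-u=-\theta r^2\zeta\cos(e\cdot x/r)\,e\cdot\nabla y_b+O(r^3).$$
Thus $\|u_r-u\|_2\ge cr^2$ for small $r$, while $\|A_r-\mathrm{Id}\|_\infty\le Cr^3$. $\square$

**Corollary 2.9** (The Optimal Value). *In the situation of Theorem 2.3, let $V(A)$ be the optimal value, the other data being fixed. For $A,A'\in\mathcal A_R$ and $\varepsilon=\|A-A'\|_\infty$,*
$$\Big|V(A')-V(A)-\int_\Omega(A'-A)\nabla y\cdot\nabla\lambda\Big|\le C\varepsilon^2,\qquad\|\nabla y\otimes\nabla\lambda-\nabla y'\otimes\nabla\lambda'\|_1\le C\varepsilon .$$

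*Proof.* Convexity of the objective gives $V(A')-V(A)\ge(k,h)-(g-g',\lambda)$. By (15) and the symmetric inequality,
$$\int_\Omega E\nabla y'\cdot\nabla\lambda\le V(A')-V(A)\le\int_\Omega E\nabla y\cdot\nabla\lambda'.$$
Since $\sigma\le C\varepsilon$, both claims follow from (14) and Proposition 2.7(b). $\square$

**Remark 2.10.**

1. Theorem 2.4 requires regularity only of the unperturbed state. If $\Gamma$ is $C^{1,1}$ and $A$ is Lipschitz, as in [13], it suffices that $u+f\in L^q(\Omega)$ for some $q>N$. For $N=2$, this follows from Lemma 2.5 whenever $u_d+f$ has this property. For the boundedness of $\lambda$, also in three dimensions, see [6].

2. Theorem 2.3 also covers moving boundaries and material interfaces. Let $\Phi$ be a bi-Lipschitz map on $\Omega$ with $\|D\Phi-\mathrm{Id}\|_\infty\le1/2$. Solve the problem on $\Phi(\Omega)$ with the data $p\circ\Phi^{-1}$, and let $(\tilde y,\tilde u)$ be the pull-back of its solution. With $J=\det D\Phi$, a change of variables in (12) shows that $(\tilde y,\tilde u)$ solves $\mathrm P(\tilde p)$ for
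$$\tilde p=\big(J\,D\Phi^{-1}A\,D\Phi^{-\top},\ Ja_0,\ J(\tilde u+f)-\tilde u,\ \tilde y-J(\tilde y-y_d),\ u_d,\ \gamma\big).$$
Comparison with the zero state bounds $\tilde y$ and $\tilde u$ in $L^2(\Omega)$. Hence, for constant bounds, $\|\tilde u-u\|_2\le C\|D\Phi-\mathrm{Id}\|_\infty$.

## 3. A semilinear distributed control problem

We now consider the Ginzburg–Landau problem of [13, Section 3] with measurable coefficients. It consists of (1), (3) and
$$-\operatorname{div}(A\nabla y)+\phi(y)=u+f\ \text{ on }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad\phi(y)=\beta y^3+a_0y. \tag{17}$$
Assumption 2.1 remains in force and the bounds are constant. The parameter $p\in\Pi_R$ has the additional component $\beta\in L^\infty(\Omega)$, with $0\le\beta\le R$, measured in the $L^\infty$ norm. We write $J_p(u)$ for the reduced objective.

By the theory of monotone operators, (17) has a unique solution $y=T_p(u)$ in $H_0^1(\Omega)$. Since $H_0^1(\Omega)\subset L^6(\Omega)$, we have $\phi(y)\in L^2(\Omega)$. The energy estimate, followed by (5) and (6), shows that on bounded sets of controls
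$$\|T_p(u)-T_{p'}(u')\|_X\le C\big(\|u-u'\|_2+\|p-p'\|\big). \tag{18}$$
As $X$ embeds compactly into $C_0(\Omega)$, the map $T_p$ takes weakly convergent sequences to uniformly convergent ones.

We call $(y,u,\lambda)$ a *critical point* for $p$ if $\lambda=\gamma(u-u_d)$ and $(y,\lambda)$ is a critical pair for $(A,g,k)$, where
$$g=u+f-\phi(y),\qquad k=y_d-y-(3\beta y^2+a_0)\lambda .$$
Every local minimizer is a critical point. Indeed, if $S_A\tilde g\in K$ and $g_t=g+t(\tilde g-g)$, then the controls $g_t-f+\phi(S_Ag_t)$ are feasible for $t\in[0,1]$. Differentiating the objective at $t=0$ gives (12).

We use the coercivity condition of [13, Assumption 3.8], with the $L^2$ norm of the control on the right hand side.

*Assumption 3.1.* The triple $(y^*,u^*,\lambda^*)$ is a critical point for $p^*\in\Pi_R$, and there is $c_0>0$ such that
$$\|z\|_2^2+6\int_\Omega\beta^*y^*\lambda^*z^2+\gamma^*\|w\|_2^2\ge c_0\|w\|_2^2 \tag{AC}$$
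for all $w\in L^2(\Omega)$ and $z\in H_0^1(\Omega)$ related by
$$-\operatorname{div}(A^*\nabla z)+(3\beta^*|y^*|^2+a_0^*)z=w. \tag{19}$$

**Theorem 3.2** (Lipschitz Stability in the Semilinear Case). *Let the bounds be constant and let Assumptions 2.1 and 3.1 hold. There are $r,s,L>0$ such that every $p\in\Pi_R$ with $\|p-p^*\|\le s$ has exactly one critical point with $\|u-u^*\|_2\le r$. This point is a strict local minimizer, and any two such points satisfy (8).*

*Proof.* Let $0<s\le r\le1$. Consider parameters $p,p'$ within distance $s$ of $p^*$ and controls $u,u'$ within distance $2r$ of $u^*$. Put
$$y=T_p(u),\quad y'=T_{p'}(u'),\quad h=y-y',\quad\delta=\|u-u'\|_2,\quad\eta=\|p-p'\|.$$
The constants below do not depend on $r$ and $s$.

The function $h$ solves a linear equation with coefficients $A$ and $a_0+\beta(y^2+yy'+y'^2)$. By (18), these differ from the coefficients in (19) by $O(r)$ in $L^\infty$. Its right hand side is $u-u'+g_0-\operatorname{div}F$, with $\|g_0\|_2+[F]\le C\eta$. If $z$ solves (19) for $w=u-u'$, the energy estimate and (5) therefore give $\|h-z\|_X\le C(r\delta+\eta)$. Thus (AC) implies
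$$Q:=\|h\|_2^2+6\int_\Omega\beta^*y^*\lambda^*h^2+\gamma\delta^2\ge(c_0-Cr)\delta^2-C\eta(\delta+\eta). \tag{20}$$

**Step 1: Stability and uniqueness.** Suppose that both points are critical. We have the identities
$$3y^2h-(y^3-y'^3)=(2y+y')h^2,\qquad(y^3-y'^3)-3y'^2h=(y+2y')h^2 .$$
They show that, up to an error of at most $C\eta(\delta+\eta)$, the quantity $(g-g',\lambda-\lambda')-(k-k',h)$ equals
$$\gamma\delta^2+\|h\|_2^2+\int_\Omega\beta\big[(2y+y')\lambda+(y+2y')\lambda'\big]h^2 .$$
This differs from $Q$ by at most $Cr\|h\|_\infty^2$. Moreover, $\sigma\le C(\delta+\eta)$ by (18). Proposition 2.7(a), (b) and (20) now yield
$$(c_0-Cr)\delta^2\le C\eta(\delta+\eta).$$
For small $r$ this gives $\delta\le C\eta$, and hence (8). The case $\eta=0$ gives uniqueness.

**Step 2: Quadratic growth.** Let $p=p'$, let $u$ be critical and let $u'$ be feasible. Expanding the objective, we find
$$J_p(u')-J_p(u)=\big[(k,h)-(g-g',\lambda)\big]+\int_\Omega\beta(2y+y')\lambda h^2+\frac12\|h\|_2^2+\frac\gamma2\delta^2 .$$
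The bracket is nonnegative by (15). For small $r$, which we now fix, (20) gives
$$J_p(u')-J_p(u)\ge\tfrac12Q-Cr\delta^2\ge\tfrac14c_0\delta^2. \tag{21}$$
Thus $u$ is a strict local minimizer.

**Step 3: Existence.** A control $u$ which is feasible for $p$ can be transferred to a control which is feasible for $p'$ and lies within distance $C\eta$. To see this, write $y=S_Ag$. By (7), $\|S_{A'}g-y\|_\infty\le\kappa t$ with $t=C\eta$. Put $g'=g/(1+t)$. Then $S_{A'}g'$ is a convex combination of $y$ and a function bounded by $\kappa$, so it lies in $K$. The control producing this state in (17), with parameter $p'$, is as required.

Now let $\|p-p^*\|\le s$. Transfer $u^*$ to a control $\hat u$ which is feasible for $p$. For small $s$, it lies in the closed ball of radius $r$ around $u^*$. By weak compactness, $J_p$ has a minimizer $u$ among the feasible controls in this ball. Transfer $u$ to a control $\tilde u$ which is feasible for $p^*$. By (21) at $p^*$ and by (18),
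$$\tfrac14c_0\|\tilde u-u^*\|_2^2\le J_{p^*}(\tilde u)-J_{p^*}(u^*)\le J_p(u)-J_p(\hat u)+Cs\le Cs .$$
Hence $\|u-u^*\|_2\le C\sqrt s<r$ for small $s$. So $u$ is a local minimizer and therefore critical. $\square$

## 4. Linear–quadratic boundary control

We turn to (1), (2b), (3) with $u\in L^2(\Gamma)$. The constraint is imposed almost everywhere, and only the matrix $A\in\mathcal A_R$ varies.

*Assumption 4.1.* The dimension $N\ge2$ is arbitrary. The functions $a_0,f,y_d$ belong to $L^\infty(\Omega)$ and $\beta,u_d$ to $L^\infty(\Gamma)$, with $\operatorname{ess\,inf}a_0>0$ and $\beta\ge0$. Moreover, $\gamma>0$. The bounds are real constants, and for some $\kappa>0$,
$$y_a\le-\kappa,\qquad y_b\ge\kappa,\qquad y_a+\kappa\le f/a_0\le y_b-\kappa .$$

The last condition says that the bounds are strict sub- and supersolutions in $\Omega$. It holds automatically if $f=0$. Constants in this section may depend on $\Omega$, $R$ and these data, but not on $A$. We write
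$$a(y,z)=\int_\Omega(A\nabla y\cdot\nabla z+a_0yz)+\int_\Gamma\beta yz,\qquad K=\{z\in H^1(\Omega):y_a\le z\le y_b\}.$$
The state equation reads $a(y,z)=(f,z)+\int_\Gamma uz$ for all $z\in H^1(\Omega)$.

We first need uniform bounds for the adjoint state. Their counterpart for distributed control is due to Casas, Mateos and Vexler [6]. Our proof uses the Lavrentiev regularization of Meyer, Rösch and Tröltzsch [16].

**Proposition 4.2** (The Adjoint State). *Under Assumption 4.1, the problem has a unique solution $(y,u)$. There is $\lambda\in H^1(\Omega)$ with $\lambda=\gamma(u-u_d)$ on $\Gamma$ such that*
$$a(z-y,\lambda)+(y-y_d,z-y)\ge0\qquad\forall z\in K, \tag{22}$$
$$\|\lambda\|_{H^1}+\|\lambda\|_\infty+\|u\|_{L^\infty(\Gamma)}\le C. \tag{23}$$
*Conversely, a feasible pair is optimal if (22) holds for some $\lambda\in H^1(\Omega)$ with this trace.*

*Proof.* If $z$ is the state of a feasible control $\tilde u$, then $a(z-y,\lambda)=\int_\Gamma(\tilde u-u)\lambda$. The converse assertion thus follows from convexity, and uniqueness from strict convexity. It remains to construct a feasible pair satisfying (22) and (23).

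For $\tau>0$, replace (3) by
$$y_a\le w:=y+\tau u\le y_b\quad\text{on }\Gamma .$$
The affine map $u\mapsto w$ is a homeomorphism of $L^2(\Gamma)$, since it is inverted by solving a Robin problem with $u=(w-y)/\tau$. The new constraint implies $y\in K$. Indeed,
$$a\big(y,(y-y_b)_+\big)-\big(f,(y-y_b)_+\big)=\frac1\tau\int_\Gamma(w-y)(y-y_b)_+\le0,$$
and $f\le a_0y_b$ forces $(y-y_b)_+=0$. The lower bound is analogous.

In the variable $w$ we have a strictly convex problem with box constraints. Let $(y_\tau,u_\tau,w_\tau)$ be its solution, and let $\mu_\tau\in L^2(\Gamma)$ be the negative gradient of the objective with respect to $w$. Then $w_\tau=y_b$ where $\mu_\tau>0$, and $w_\tau=y_a$ where $\mu_\tau<0$. Define $\lambda_\tau\in H^1(\Omega)$ by
$$a(z,\lambda_\tau)=(y_d-y_\tau,z)-\int_\Gamma\mu_\tau z\qquad\forall z\in H^1(\Omega). \tag{24}$$
The chain rule gives $\gamma u_\tau+\tau\mu_\tau=\lambda_\tau+\gamma u_d$ on $\Gamma$. Since $y_\tau\in K$ and $\tau u_\tau=w_\tau-y_\tau$, we have $\mu_\tau u_\tau\ge0$. Hence
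$$\gamma|u_\tau|+\tau|\mu_\tau|=|\lambda_\tau+\gamma u_d|,\qquad\mu_\tau(\lambda_\tau+\gamma u_d)\ge0. \tag{25}$$

Choose $M\ge\gamma\|u_d\|_{L^\infty(\Gamma)}$ with $a_0M\ge\|y_d\|_\infty+y_b-y_a$. By (25), $\mu_\tau\ge0$ where $\lambda_\tau>M$. Testing (24) with $(\lambda_\tau-M)_+$ gives $\lambda_\tau\le M$. In the same way, $\lambda_\tau\ge-M$. By (25), $u_\tau$ and $\tau\mu_\tau$ are bounded in $L^\infty(\Gamma)$.

Testing (24) with $y_\tau$, we obtain
$$\kappa\|\mu_\tau\|_{L^1(\Gamma)}\le\int_\Gamma\mu_\tau w_\tau=(y_d-y_\tau,y_\tau)-(f,\lambda_\tau)-\int_\Gamma u_\tau\lambda_\tau+\tau\int_\Gamma\mu_\tau u_\tau\le C .$$
Testing with $\lambda_\tau$ now gives $\|\lambda_\tau\|_{H^1}\le C$. Moreover, $\tau\mu_\tau\to0$ in $L^1(\Gamma)$, hence in $L^2(\Gamma)$.

Along a sequence $\tau\to0$, we have $\lambda_\tau\to\lambda$ weakly in $H^1(\Omega)$ and strongly in $L^2(\Gamma)$. Thus $u_\tau\to u:=u_d+\lambda/\gamma$ in $L^2(\Gamma)$, and $y_\tau$ converges in $H^1(\Omega)$ to the state $y\in K$ of $u$. The bounds (23) are preserved. For $z\in K$,
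$$a(z-y_\tau,\lambda_\tau)+(y_\tau-y_d,z-y_\tau)=\int_\Gamma\mu_\tau(w_\tau-z)-\tau\int_\Gamma\mu_\tau u_\tau\ge-C\tau ,$$
and (22) follows in the limit. $\square$

**Theorem 4.3** (Stability for Boundary Control). *Let Assumption 4.1 hold, and let $A,A'\in\mathcal A_R$ with $0<\varepsilon=\|A-A'\|_\infty\le1/2$. The solutions and adjoint states from Proposition 4.2 satisfy*
$$\|y-y'\|_{H^1(\Omega)}+\|u-u'\|_{L^2(\Gamma)}+\|\lambda-\lambda'\|_{L^2(\Omega)}\le C\varepsilon|\log\varepsilon|^{1/2}.$$

The proof uses a weighted energy identity of the kind familiar from square function estimates, compare [8]. Our weight is the slack in the state constraint.

*Proof.* Put $E=A'-A$, $h=y-y'$, $v=\lambda-\lambda'$ and $\delta=\|u-u'\|_{L^2(\Gamma)}$. The energy estimate gives $\|h\|_{H^1}\le C(\delta+\varepsilon)$. Define $\mu\in H^1(\Omega)'$ by
$$\langle\mu,z\rangle=(y_d-y,z)-a(z,\lambda),$$
and define $\mu'$ likewise. By (22), both $\langle\mu,h\rangle$ and $-\langle\mu',h\rangle$ are nonnegative. Let $D$ be their sum. The two state equations give
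$$\gamma\delta^2+\|h\|_2^2+D=\int_\Omega\big(E\nabla h\cdot\nabla\lambda-E\nabla y\cdot\nabla v\big).$$
With $B=(\delta^2+\|h\|_2^2+D+\varepsilon^2)^{1/2}$, we infer from (23) that
$$B^2\le C\varepsilon B+C\varepsilon\int_\Omega|\nabla y||\nabla v|. \tag{26}$$

Let $\psi(t)=(t-y_a)(y_b-t)$, with derivative $\dot\psi$, and put $w=\psi(y)\ge0$. Since $v$ is bounded, $y\pm t_0wv\in K$ for some $t_0>0$ independent of $A$ and $A'$. Inserting these functions into the two inequalities (22) gives
$$\langle\mu,wv\rangle=0,\qquad t_0|\langle\mu',wv\rangle|\le-\langle\mu',h\rangle\le D .$$
Hence
$$a(wv,v)=-(h,wv)+\langle\mu',wv\rangle+\int_\Omega E\nabla(wv)\cdot\nabla\lambda'\le C\big(\|h\|_2\|v\|_2+D+\varepsilon\|\nabla(wv)\|_2\big). \tag{27}$$
On the other hand, we test the state equation with $\frac12\dot\psi(y)v^2$ and use $\ddot\psi=-2$. This gives
$$\begin{aligned}a(wv,v)={}&\int_\Omega\big(w\,A\nabla v\cdot\nabla v+v^2A\nabla y\cdot\nabla y\big)+\int_\Omega a_0\Big[\psi(y)+\tfrac12\big(f/a_0-y\big)\dot\psi(y)\Big]v^2\\&+\int_\Gamma\Big(\beta w+\tfrac12(u-\beta y)\dot\psi(y)\Big)v^2 .\end{aligned}$$
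The square bracket is an affine function of $y$. At $y_a$ and at $y_b$ it is at least $\kappa(y_b-y_a)/2$, so the same holds in between. The boundary integral is at least $-C\delta^2$, by (23) and because $v=\gamma(u-u')$ on $\Gamma$.

We have $\|\nabla(wv)\|_2\le C(\|\sqrt w\,\nabla v\|_2+\|v\nabla y\|_2)$ and $\|\nabla v\|_2\le C$. Therefore (27) and Young's inequality yield
$$\int_\Omega(w+\varepsilon^2)|\nabla v|^2+\|v\|_2^2\le CB^2. \tag{28}$$

Finally, let $\Theta(t)=\int_0^t(\psi(s)+\varepsilon^2)^{-1}ds$. Then $|\Theta|\le C|\log\varepsilon|$ on $[y_a,y_b]$. Testing the state equation with $\Theta(y)$ gives
$$\int_\Omega\frac{A\nabla y\cdot\nabla y}{w+\varepsilon^2}=\int_\Omega(f-a_0y)\Theta(y)+\int_\Gamma(u-\beta y)\Theta(y)\le C|\log\varepsilon| .$$
By (28) and the Cauchy–Schwarz inequality, the integral in (26) is at most $C|\log\varepsilon|^{1/2}B$. Thus $B\le C\varepsilon|\log\varepsilon|^{1/2}$. Together with (28) and the bound on $h$, this proves the claim. $\square$

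To see that the logarithm is needed, we let the coefficient oscillate in dyadic layers near the boundary. This device is borrowed from the construction of singular elliptic measures in [4, 8].

**Proposition 4.4** (Sharpness of the Logarithm). *Let $\Omega$ be the unit disk, $A=\mathrm{Id}$, $a_0=\gamma=y_b=-y_a=1$ and $f=\beta=u_d=0$. If $y_d$ is a sufficiently large constant, there are smooth matrices $A_n$ with $\|A_n-\mathrm{Id}\|_\infty=\varepsilon_n=8^{-n}$ such that, for some $c>0$ and all large $n$,*
$$\|u_n-u\|_{L^2(\Gamma)}\ge c\,\varepsilon_n|\log\varepsilon_n|^{1/2}.$$

*Proof.* We first identify the solutions. For small $b\in C_c^\infty(\Omega)$, let $L_b=-\operatorname{div}((1+b)\nabla\,\cdot\,)+1$. Define $y^b$, $u^b$ and $\lambda^b$ by
$$L_by^b=0,\quad y^b|_\Gamma=1,\qquad u^b=\partial_ny^b,\qquad L_b\lambda^b=y_d-y^b,\quad\lambda^b|_\Gamma=u^b .$$
Then $0\le y^b\le1$, and the left hand side of (22) equals $\int_\Gamma(z-1)\partial_n\lambda^b$. Hence $u^b$ is optimal for $(1+b)\mathrm{Id}$ provided that $\partial_n\lambda^b\le0$.

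We use polar coordinates $(r,\theta)$ and the modified Bessel functions $I_m$. We have $y^0=I_0(r)/I_0(1)$, and $\lambda^0-y_d(1-y^0)$ does not depend on $y_d$. Since $\partial_ny^0>0$, we can fix $y_d$ so large that $\partial_n\lambda^0\le-1$. The Schauder estimates [10, Theorems 6.6 and 8.33] give
$$\|y^b-y^0\|_{C^{2,1/2}(\overline\Omega)}+\|\lambda^b-\lambda^0\|_{C^{1,1/2}(\overline\Omega)}\le C\|b\|_{C^2}$$
for small $\|b\|_{C^2}$. So $u^b$ is optimal whenever $\|b\|_{C^2}$ is small enough.

Take $\zeta\in C_c^\infty(1,2)$ with $\zeta\ge0$ and $\max\zeta=1$. With $\varepsilon=8^{-n}$, let $A_n=(1+b)\mathrm{Id}$, where
$$b=\varepsilon\sum_{j=2}^{n+1}\zeta\big(2^j(1-r)\big)\cos(2^j\theta).$$
The terms have disjoint supports. Therefore $\|b\|_\infty=\varepsilon$ and $\|b\|_{C^2}\le C2^{-n}$, and $u_n=u^b$ for large $n$.

For $m=2^j$ with $2\le j\le n+1$, put $z_m=I_m(r)\cos(m\theta)/I_m(1)$. Then $L_0z_m=0$, so $z_m$ minimizes the $H^1$ norm among all functions with the same trace. Comparison with $r^m\cos(m\theta)$ gives $\|\nabla z_m\|_2\le C\sqrt m$. The function $y^b-y^0$ lies in $H_0^1(\Omega)$ and has norm at most $C\varepsilon$. Testing both state equations with $z_m$, we thus obtain
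$$\int_\Gamma(u^b-u^0)\cos(m\theta)=\int_\Omega b\,\nabla y^b\cdot\nabla z_m=\int_\Omega b\,\nabla y^0\cdot\nabla z_m+O(\varepsilon^2\sqrt m).$$
Since $y^0$ is radial, only one term of $b$ contributes to the last integral, which equals
$$\pi\varepsilon\int_0^1\zeta\big(m(1-r)\big)\,\partial_ry^0\,\frac{\partial_rI_m(r)}{I_m(1)}\,r\,dr .$$
The power series of $I_m$ shows that $\partial_rI_m(r)/I_m(1)\ge e^{-1/4}mr^{m-1}$. On the support of the integrand we have $r\ge1-2/m\ge1/2$, and hence $r^m\ge1/16$ and $\partial_ry^0\ge c$. The integral is therefore at least $c\varepsilon$.

The error term is $o(\varepsilon)$, uniformly in $m\le2^{n+1}$. Thus $n$ Fourier coefficients of $u^b-u^0$ are at least $c\varepsilon$. Bessel's inequality gives $\|u^b-u^0\|_{L^2(\Gamma)}\ge c\varepsilon\sqrt n$, and $n=|\log\varepsilon|/\log8$. $\square$

## 5. Conclusion

For distributed control in two and three dimensions, constant state bounds $y_a<0<y_b$ preserve the Lipschitz dependence of the optimal control on a measurable diffusion matrix. This is true whatever the shape of the active set and however singular the multiplier. It extends locally to the Ginzburg–Landau equation under (AC).

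The reason is that the gradient of the state vanishes on the active set. Where it need not vanish, Lipschitz dependence can fail. The sharp modulus is then $\varepsilon^{2/3}$ for variable bounds at a Lipschitz state, and $\varepsilon|\log\varepsilon|^{1/2}$ for boundary control under Assumption 4.1. Our arguments do not cover additional control constraints, nor boundary control without the sub- and supersolution condition.
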